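# Holes in the spectrum limit the bias of approximate reversible diffusions and Markov chains, whatever the number of modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samplers are routinely run with approximate gradients or acceptance probabilities. General bounds on the resulting bias grow with the relaxation time of the exact process or with its number of states, and for multimodal targets both can be exponentially large. We give bounds that depend only on the spectrum as a set. Consider a Langevin diffusion with Lipschitz drift and spectral gap $\lambda$ whose spectrum also avoids $m$ disjoint intervals $(\alpha_i,\beta_i)$ above $\lambda$, and put $\tau=\lambda^{-1}\prod_i\alpha_i/\beta_i$. Any drift error bounded uniformly by $\varepsilon$, conservative or not, moves the equilibrium by at most $\varepsilon\sqrt\tau$ in total variation, up to a factor that is polylogarithmic for fixed $m$. Neither the dimension nor the number of slow modes enters. The same bound holds for reversible Markov chains under relative errors in their transitions, and there $\sqrt\tau$ is optimal, up to that factor, for every placement of the intervals. We apply the results to mixtures of $2^d$ Gaussians and to unadjusted Langevin dynamics with bounded drift, and we extend them to zig-zag sampling with sufficient refreshment. The proofs rest on a new bound for Stein's equation in $L^p$ with $p$ close to one.

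## 1. Introduction

The Markov process that is simulated in practice is seldom the one that was designed. Gradients are replaced by surrogates or learned scores, acceptance ratios are estimated, and time is discretized. These changes save computation but shift the equilibrium distribution. To choose an approximation, one must know how strongly the process amplifies a local error.

The standard answer is that errors accumulate for as long as the process takes to mix. Huggins and Zou [12] proved that a drift error $\varepsilon$ causes a Wasserstein bias of at most $\varepsilon$ times a contraction time, with equality for Gaussian targets. In total variation, the corresponding bound is of order $\varepsilon/\sqrt\lambda$, where $\lambda$ is the spectral gap [4]. Such bounds say little about multimodal targets [24, §19.2.3]. The experiments of [12] already found the constants loose for two well-separated Gaussians. On a finite space the mixing time can be avoided, but the price is a factor equal to the number of states [20].

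For example, take a distribution on $\{-R,R\}^d$ and add standard Gaussian noise, as one does when fitting a score model to binary data. For large $R$ the result has $2^d$ modes, and the Langevin diffusion needs time exponential in $R^2$ to move among them. A learned score need not be a gradient, so there is no formula for the equilibrium it produces. Must the score be exponentially accurate?

**Our contributions.** We show that time scales on which nothing relaxes contribute almost nothing to the bias. Each hole $(\alpha,\beta)$ in the spectrum divides the bound $\varepsilon/\sqrt\lambda$ by $\sqrt{\beta/\alpha}$, up to logarithms, no matter how many eigenvalues lie below it (Theorem 3.1). The bound holds in a norm stronger than $\chi^2$. With one more logarithmic factor it also holds uniformly in time from warm starts.

We prove the same result for reversible Markov chains (Theorem 3.3) and give a matching lower bound for every configuration of holes (Theorem 3.4). In the example above with weakly dependent coordinates, the bias is $O(\varepsilon R^6\sqrt d)$ (Corollary 5.1). We also obtain a finite-time bound for unadjusted Langevin dynamics with bounded drift (Theorem 5.2), and a dimension-free bound for approximate zig-zag processes with refreshment (Theorem 6.1).

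**Paper outline.** Section 2 fixes notation and assumptions. Section 3 states the main results, and Section 4 explains the estimate behind them. Sections 5 and 6 contain the applications and the zig-zag extension. Section 7 discusses related work. Proofs are in the appendices.

## 2. Diffusions and preliminaries

Let $\pi$ be a smooth positive probability density on $\mathbb R^d$ and let $b=\nabla\log\pi$. We compare the diffusions
$$dX_t=b(X_t)\,dt+\sqrt2\,dW_t,\qquad d\tilde X_t=\tilde b(\tilde X_t)\,dt+\sqrt2\,d\tilde W_t,$$
with transition kernels $P_t$ and $\tilde P_t$. The Euclidean norm is written $|\cdot|$.

**Assumption 2.A (Regularity).** The drift $b$ is Lipschitz, $\tilde b$ is Borel, and $\sup_x|\tilde b(x)-b(x)|\le\varepsilon$.

By Girsanov's theorem the second equation has a unique weak solution. The generator $L=\Delta+b\cdot\nabla$ is self-adjoint on $L^2(\pi)$ with core $C_c^\infty$, and $P_t=e^{tL}$ [2].

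We write $\|\cdot\|_r$ for the $L^r(\pi)$ norm of a function or operator, and for the $L^r$ norm of a random variable. For a signed measure $\nu\ll\pi$, put $\|\nu\|_r=\|d\nu/d\pi\|_r$. When $r\ge2$, the norm $\|\tilde\pi-\pi\|_r$ dominates both $\chi^2(\tilde\pi\mid\pi)^{1/2}$ and the total variation distance $d_{TV}(\pi,\tilde\pi)$. The 1-Wasserstein distance is $d_{\mathcal W}$.

Our main assumption concerns a nonnegative self-adjoint operator $A$ on $L^2(\pi)$ with $A1=0$. For diffusions, $A=-L$.

**Assumption 2.B (Spectral holes).** On mean-zero functions, the spectrum of $A$ lies in $[\lambda,\infty)$ and avoids $m\ge0$ intervals $(\alpha_i,\beta_i)$, where
$$0<\lambda\le\alpha_m<\beta_m\le\dots\le\alpha_1<\beta_1 .$$
If $m=0$ we set $\beta_1=\lambda$.

Nothing is assumed about multiplicities, and the spectrum may be continuous. A hole is the usual spectral sign of metastability [5]: below it lie the rates of motion between wells, and above it the rates of relaxation within them.

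**Definition.** The *effective relaxation time* $\tau$ and, for $q\ge3$, the *sensitivity* $S$ are
$$\tau=\frac1\lambda\prod_{i=1}^m\frac{\alpha_i}{\beta_i},\qquad S=(Cq^{3/2})^{m+1}\sqrt\tau .$$

Here $C$ is a sufficiently large constant. It is universal unless we say otherwise, and may differ between statements. The exponent $q$ can always be taken logarithmic in the range of time scales. Note that $1/\beta_1\le\tau\le1/\lambda$.

## 3. Main results

Our first result replaces the relaxation time by $\tau$.

**Theorem 3.1 (Bias of an approximate diffusion).** *Suppose that Assumption 2.A holds and that $-L$ satisfies Assumption 2.B. Let $q\ge\max\{3,\log(\beta_1/\lambda)\}$.*

*(a) If $\varepsilon S\le1$, the approximate diffusion has a unique invariant distribution $\tilde\pi$, and*
$$\|\tilde\pi-\pi\|_q\le\varepsilon S,\qquad d_{\mathcal W}(\pi,\tilde\pi)\le\varepsilon S^2 .$$

*(b) If $q^{3/2}\varepsilon S\le1$, then for every initial distribution $\nu\ll\pi$,*
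$$\sup_{t\ge0}\|\nu\tilde P_t-\nu P_t\|_q\le q^{3/2}\varepsilon S\,\|\nu\|_q .$$

In particular, for every $\varepsilon$, any invariant distribution satisfies $d_{TV}(\pi,\tilde\pi)\le\varepsilon S$.

**Remark 3.2 (Reading the bound).** With one hole, $\sqrt\tau=\beta_1^{-1/2}(\alpha_1/\lambda)^{1/2}$. Informally, the first factor is the width of a well and $\alpha_1/\lambda$ is the number of hops between wells needed to mix. The waiting time between hops enters only through $q$. With $m=0$ and $q=3$, the Wasserstein bound is $O(\varepsilon/\lambda)$, the order found in [12] for Gaussians.

We next turn to Markov chains on a standard Borel space. Let $P$ have invariant distribution $\pi$, and let $(X_n)$ be the stationary chain. Let $G_n$ be geometric on $\{1,2,\dots\}$ with mean $n$, and put
$$\mathcal E_n(g)=\tfrac12\mathbb E\big(g(X_n)-g(X_0)\big)^2=\langle g,(I-P^n)g\rangle,$$
$$\bar{\mathcal E}_n(g)=\mathbb E\,\mathcal E_{G_n}(g),\qquad \mathcal F_n(g)=\langle g,\min(1,nA)g\rangle .$$
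We use reversibility only through the following property.

**Assumption 3.A (Comparison).** There is $C_0\ge1$ such that $\mathcal E_n\le C_0\mathcal F_n$ and $\mathcal F_n\le C_0\bar{\mathcal E}_n$ on $L^2(\pi)$ for all $n\ge1$.

Every reversible chain satisfies this with $A=I-P$ and $C_0=2$. Indeed, at a spectral value $y\in[0,2]$ the first two forms have multipliers
$$1-(1-y)^n\le2\min(1,ny),\qquad \frac{ny}{1+(n-1)y}\ge\tfrac12\min(1,ny).$$
Since $\frac12\min(1,y)\le1-e^{-y}\le \min(1,y)$, the assumption also holds with $C_0=4$ when $P=e^{-A}$.

**Theorem 3.3 (Bias of an approximate Markov chain).** *Suppose that Assumptions 2.B and 3.A hold with $\beta_1\le1$. Let $q\ge\max\{3,\log(1/\lambda)\}$, and let the constant in $S$ depend on $C_0$. Let $\tilde P$ be a Markov kernel with $\tilde P(x,dy)=r(x,y)P(x,dy)$ on $\{y\ne x\}$ and*
$$\sup_x\Big(\int_{y\ne x}|r(x,y)-1|^q\,P(x,dy)\Big)^{1/q}\le\varepsilon\sqrt q.\tag{3.1}$$

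*(a) If $\varepsilon S\le1$, then $\tilde P$ has exactly one invariant distribution $\tilde\pi\ll\pi$, and $\|\tilde\pi-\pi\|_q\le\varepsilon S$.*

*(b) Suppose also that $(e^{-tA})_{t\ge0}$ is a Markov semigroup, $P=e^{-A}$, and $q^{3/2}\varepsilon S\le1$. Then for all $n$ and all distributions $\nu\ll\pi$,*
$$\|\nu\tilde P^n-\nu P^n\|_q\le q^{3/2}\varepsilon S\|\nu\|_q,\qquad \|\nu\tilde P^n-\tilde\pi\|_q\le12\,e^{-n\lambda/(5q)}\|\nu\|_q .$$

The kernel $\tilde P$ need not be reversible. Condition (3.1) holds, for instance, when Metropolis–Hastings acceptance probabilities are multiplied by factors in $[1-\varepsilon,1+\varepsilon]$.

The factor $\sqrt\tau$ cannot be improved for any choice of holes.

**Theorem 3.4 (Tightness).** *Take any numbers $\lambda,\alpha_i,\beta_i$ as in Assumption 2.B with $\beta_1\le1$, and any $\varepsilon\in(0,1)$. There are birth–death chains $P$ and $\tilde P$ with $|r-1|\le\varepsilon$ such that $I-P$ satisfies Assumption 2.B and*
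$$d_{TV}(\pi,\tilde\pi)\ge4^{-m-4}\min\{1,\varepsilon\sqrt\tau\}.$$

**Remark 3.5 (One logarithm is needed).** Consider the nearest-neighbor Metropolis chain for $\pi(j)\propto2^{|j|}$ on $\{-n,\dots,n\}$. Its spectral gap is of order $2^{-n}$. Each half has conductance bounded below, so all higher eigenvalues are of order one and $\tau=O(1)$. Multiplying the leftward moves by $1-\varepsilon$ tilts $\pi$ by $(1-\varepsilon)^{-j}$. The resulting bias is of order $\min\{1,\varepsilon n\}$, and $n\asymp\log(1/\lambda)$. We do not claim that our power of $q$ is optimal.

## 4. Overview of analysis techniques

As in [12], we use Stein's method. If $u$ solves $(I-P)u=\phi-\pi(\phi)$ and $f=d\tilde\pi/d\pi$, then formally
$$\tilde\pi(\phi)-\pi(\phi)=\langle f,(\tilde P-P)u\rangle .$$
The right side is controlled by the increments of $u$. For a metastable chain these are very large at the bottlenecks, so their supremum, which is what [12] bounds, is also very large. However, the bottlenecks have little mass. We therefore measure increments in $L^p$, where $p=q/(q-1)$ is close to one. Hölder's inequality then bounds $\|f-1\|_q$ by a small multiple of $\|f\|_q$, which closes the estimate.

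**Theorem 4.1 ($L^p$ Stein factor).** *Suppose that Assumptions 2.B and 3.A hold with $\beta_1\le1$. Let $q\ge\max\{3,\log(1/\lambda)\}$ and $p=q/(q-1)$. There is $C_1$, depending only on $C_0$, such that for all $u\in L^p(\pi)$,*
$$\|u(X_1)-u(X_0)\|_p\le C_1^{m+1}q^{3m/2+1}\sqrt\tau\;\|(I-P)u\|_p .$$

The proof combines two facts about the displacement $D(n)=\|u(X_n)-u(X_0)\|_p$.

First, $u(X_n)$ is a martingale up to a drift controlled by $(I-P)u$. Uniform convexity of $L^p$ then forces $D(n)$ to grow at least like $\sqrt n$, up to that drift.

Second, $|x-y|^p$ is a squared Hilbert space distance. Hence $D(n)^p$ obeys every inequality that the spectral theorem gives for $\mathcal E_n$. On the time scales of a hole, $D(n)^p$ therefore behaves like a constant plus a multiple of $n$.

The first fact prevents the constant from dominating. So $D(n)$ grows almost linearly across a hole, and we gain the factor $\sqrt{\beta_i/\alpha_i}$ over diffusive growth. No eigenvalues are counted at any point.

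**Remark 4.2 (A Cheeger inequality).** Consider a finite reversible chain for which $I-P$ has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. If $\lambda_k<\lambda_{k+1}\le1$ and $q=\max\{3,\log(1/\lambda_1)\}$, its conductance $\Phi$ satisfies
$$\Phi\le Cq^{5/2}\sqrt{\lambda_1\lambda_k/\lambda_{k+1}} .$$
To see this, let $u$ be an eigenfunction for $\lambda_1$ and let $v$ be $u$ minus its median. The coarea formula for $\operatorname{sgn}(v)|v|^p$ and Hölder's inequality give $\Phi\|v\|_p\le pD(1)$. Now use $\|u\|_p\le2\|v\|_p$ and Theorem 4.1. The improved Cheeger inequality of [15] gives $\Phi\le Ck\lambda_1/\sqrt{\lambda_{k+1}}$. Our bound replaces the count $k$ by $q^{5/2}\sqrt{\lambda_k/\lambda_1}$.

## 5. Application: computational–statistical trade-offs

We first ask how accurate the drift must be in the example from the introduction. Let $w$ be a positive distribution on $\{\pm1\}^d$, let $R\ge1$, and set
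$$\pi=\sum_\sigma w(\sigma)\,\mathcal N(R\sigma,I).\tag{5.1}$$

**Assumption 5.A (Weights).** There are $B\ge1$ and $\rho\in(0,1]$ such that $w(\sigma')\le Bw(\sigma)$ whenever $\sigma,\sigma'$ are neighbors in the hypercube, and, for every $F$,
$$\rho\operatorname{Var}_w(F)\le\sum_{\text{edges }\{\sigma,\sigma'\}}\min\{w(\sigma),w(\sigma')\}\big(F(\sigma)-F(\sigma')\big)^2 .$$

The second condition is a spectral gap for single-site Metropolis updates of $w$. For uniform weights one may take $B=\rho=1$. Both constants are of order one for Ising models with bounded fields and sufficiently small total interaction at each site.

**Corollary 5.1 (Exponentially many modes).** *For the target (5.1), under Assumptions 2.A and 5.A, any invariant distribution of the approximate diffusion satisfies*
$$d_{TV}(\pi,\tilde\pi)\le C\varepsilon\,\big(R^2+\log(1/\rho)\big)^3\sqrt{dB/\rho}.$$

Polynomial accuracy therefore suffices. By contrast, the proof shows that the spectral gap is at most $10dBRe^{-R^2/2}$ whenever this number is below one. Bounds based on the gap alone then require accuracy that is exponential in $R^2$.

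Discretization is a second source of drift error. The unadjusted Langevin algorithm (ULA) with approximate drift is
$$X'_{n+1}=X'_n+h\,\tilde b(X'_n)+\sqrt{2h}\,\xi_{n+1},\qquad \xi_n\overset{\text{iid}}{\sim}\mathcal N(0,I).$$

**Theorem 5.2 (Trade-off for ULA).** *Suppose that Assumption 2.A holds, that $b$ is $K$-Lipschitz with $|b|\le G$, and that $-L$ satisfies Assumption 2.B. For $h\le1/\beta_1$, put*
$$q=\max\{3,\log(1/(h\lambda))\},\qquad \varepsilon_h=\varepsilon+K\big(hG+\sqrt{hdq}\big).$$
*If $q^{3/2}\varepsilon_hS\le1$ and $X'_0\sim\nu\ll\pi$, then*
$$\|\operatorname{Law}(X'_n)-\pi\|_q\le\varepsilon_hS+12\,e^{-nh\lambda/(5q)}\|\nu\|_q .$$

Fix $m$ and suppress logarithms, including $\log\|\nu\|_q$. To reach accuracy $\delta$, it is enough to take $\varepsilon$ of order $\delta/\sqrt\tau$ and
$$h\asymp\min\Big\{\frac{\delta^2}{K^2d\tau},\ \frac{\delta}{KG\sqrt\tau},\ \frac1{\beta_1}\Big\}.$$
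For small $\delta$ the number of steps is then $K^2d\tau/(\lambda\delta^2)$. The analysis in [8], which uses a Poincaré inequality and does not need a bounded drift, has $\lambda^{-2}$ in place of $\tau/\lambda$.

As an example, take a product of $d$ copies of a double well with bounded drift, one small eigenvalue $\lambda$, and remaining nonzero spectrum above a constant $c$. The spectrum of the product lies in $\{0,\lambda,\dots,d\lambda\}\cup[c,\infty)$. Hence $\tau\le d/c$, however small $\lambda$ is.

## 6. Extension: piecewise deterministic Markov processes

Assumption 3.A also covers some non-reversible processes. We show this for the zig-zag process [3] on $\mathbb R^d\times\{\pm1\}^d$. Write $V=-\log\pi$, and let $R_i$ flip the $i$th coordinate of the velocity $\theta$. The generator is
$$\mathcal Lg=\theta\cdot\nabla_xg+\sum_i\kappa_i(x,\theta)\big(g(x,R_i\theta)-g(x,\theta)\big),\qquad \kappa_i=(\theta_i\partial_iV)^++\gamma,$$
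where $\gamma>0$ is the refreshment rate. The process leaves $\pi_E=\pi\otimes\mathrm{Unif}\{\pm1\}^d$ invariant, and norms in this section refer to $\pi_E$. The approximate process uses Borel rates $\tilde\kappa_i\ge0$.

**Theorem 6.1 (Bias of an approximate zig-zag process).** *Suppose that $\|\nabla^2V\|_{\rm op}\le\gamma^2$ everywhere and that the Langevin operator $-L$ satisfies Assumption 2.B with $\beta_1\le\gamma^2$. Suppose that $\sum_i(\tilde\kappa_i-\kappa_i)^2\le\varepsilon^2$ everywhere. Let $q\ge\max\{3,\log(\gamma^2/\lambda)\}$. If $\sqrt q\,\varepsilon S\le1$, the approximate process has exactly one invariant distribution $\tilde\pi_E\ll\pi_E$, and*
$$\|\tilde\pi_E-\pi_E\|_q\le\sqrt q\,\varepsilon S .$$

The rate condition holds when $\nabla V$ is replaced by any field within Euclidean distance $\varepsilon$ of it. The zig-zag bound in [12] measures this error in $\ell^1$, which can be larger by a factor $\sqrt d$, and it assumes a coupling estimate for the process that is uniform in $x$. Theorem 6.1 needs no ergodicity assumption on the zig-zag process itself.

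## 7. Discussion

**Related work.** The bounds of [10, 12] for diffusions, and of [13, 19, 23] for chains, scale with a convergence time of the exact process. See [24] for a survey. They allow settings that we do not, such as general non-reversible dynamics or singular perturbations of the kernel. Square-root dependence on the convergence time is known for diffusions [4] and for certain graphical models [16]. The Neumann series we use to pass from an operator bound to the equilibrium is standard. An $L^2$ version appears in [19].

O'Cinneide [20] showed that relative errors $\varepsilon$ in an $n$-state chain change its equilibrium by a relative amount $O(n\varepsilon)$. Thiede, Van Koten and Weare [26] give sharp entrywise refinements. Koehler, Lee and Vuong [11] use a higher-order spectral gap to analyze approximate dynamics started from data. They allow errors that are only small on average, but their error term grows with the time horizon and their sample size grows with the number of slow modes. The closest precedent we know for Theorem 4.1 is the improved Cheeger inequality [15], which also counts eigenvalues.

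Our tools are classical: Schoenberg's embedding [25] and martingale inequalities in uniformly convex spaces [21, 22]. Martingale methods of this kind have been applied to Markov chains in metric geometry [18]. The zig-zag comparison in Appendix D adapts the hypocoercive test functions of [1, 9] and a variance bound from [14].

**Conclusion.** For reversible chains under small relative errors, with a fixed number of prescribed spectral holes, the worst-case bias is $\varepsilon\sqrt\tau$ up to logarithms. The same upper bound holds for Langevin diffusions and refreshed zig-zag processes. The results give no improvement when the spectrum has no wide hole. We leave open the optimal power of the logarithm, and the case of errors that are small only on average.

## Appendix A. Proof of Theorem 4.1

We use two published facts. The first is the martingale convexity inequality [22]: for $1<p\le2$ and any conditional expectation $\mathbb E'$,
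$$\|Y\|_p^2\ge\|\mathbb E'Y\|_p^2+(p-1)\|Y-\mathbb E'Y\|_p^2.\tag{A.1}$$
The second is Schoenberg's formula [25], which follows by scaling. For $0<p<2$ there is $c_p\in(0,\infty)$ with
$$\int_0^\infty|e^{isx}-e^{isy}|^2\,s^{-1-p}\,ds=c_p|x-y|^p\qquad(x,y\in\mathbb R).\tag{A.2}$$

**Step 0: the Stein equation.** Write $\Pi g=\pi(g)$. Assumption 3.A with $n=1$ gives $\mathcal E_1(g)\ge(\lambda/C_0)\operatorname{Var}_\pi(g)$. Hence $e^{t(P-I)}-\Pi$ has norm at most $e^{-t\lambda/C_0}$ on $L^2$. Its norm on $L^1$ is at most $2$. By the Riesz–Thorin theorem, its norm on $L^p$ is at most $2e^{-2t\lambda/(C_0q)}$. So $Z=\int_0^\infty(e^{t(P-I)}-\Pi)\,dt$ satisfies
$$Z(I-P)=(I-P)Z=I-\Pi,\qquad \|Z\|_p\le C_0q/\lambda.\tag{A.3}$$

If $(I-P)u=0$, then $u$ is constant and there is nothing to prove. Otherwise normalize so that $\pi(u)=0$ and $\|(I-P)u\|_p=1$. Then $\|u\|_p\le C_0q/\lambda$.

The process
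$$M_n=u(X_n)-u(X_0)+\sum_{k=0}^{n-1}(I-P)u(X_k)$$
is a martingale with stationary increments. Thus $\mu(n)=\|M_n\|_p$ is nondecreasing and subadditive, and $|\mu(n)-D(n)|\le n$. Apply (A.1) to $k$ consecutive blocks of length $n$. Since $p-1\ge1/q$, we get
$$\mu(kn)\ge\sqrt{k/q}\;\mu(n).\tag{A.4}$$
Set $v(n)=1+\mu(n)/n$. As $D(1)\le v(1)$, it suffices to bound $v(1)$.

**Step 1: an arbitrary range of time scales.** For $n\le N$, take $k=\lfloor N/n\rfloor\ge N/(2n)$ in (A.4). This gives $\mu(n)\le\sqrt{2qn/N}\,\mu(N)$, and so
$$v(n)\le\sqrt{2qN/n}\;v(N).\tag{A.5}$$

**Step 2: a hole.** Let $(\alpha,\beta)$ be one of the holes, and put $n=\lceil1/\beta\rceil$ and $N=\lceil1/\alpha\rceil$. For every integer $k\ge1$ and every $y$ in the spectrum of $A$,
$$\min(1,kny)\le\min(1,ny)+\frac{2kn}{N}\min(1,Ny).$$
Indeed, if $y\ge\beta$, the first term on the right equals $1$. If $y\le\alpha$, then $Ny\le2$ and the second term is at least $kny$. The spectral theorem and Assumption 3.A now give
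$$\mathcal E_{kn}(g)\le C_0^2\Big(\bar{\mathcal E}_n(g)+\frac{2kn}N\bar{\mathcal E}_N(g)\Big)\qquad(g\in L^2(\pi)).$$
Apply this to $g=\cos(su)$ and to $g=\sin(su)$, add the two inequalities, and integrate against $s^{-1-p}ds$. By (A.2) and Tonelli's theorem,
$$D(kn)^p\le C_0^2\Big(\mathbb E\,D(G_n)^p+\frac{2kn}N\,\mathbb E\,D(G_N)^p\Big).\tag{A.6}$$

By subadditivity, $D(j)\le\mu(j)+j\le(1+j/n)\,n\,v(n)$ for all $j$. Also $\|1+G_n/n\|_2\le3$. Therefore $(\mathbb E D(G_n)^p)^{1/p}\le3n\,v(n)$, and the same holds with $N$ in place of $n$.

We have $N/n\le2\beta/\alpha\le2e^q$, so $(N/n)^{1/q}\le4$. It follows that
$$(2kn/N)^{1/p}N\le2kn\,(N/n)^{1/q}\le8kn .$$
Taking $p$th roots in (A.6) gives $D(kn)\le3C_0^2\,n\,\big(v(n)+8k\,v(N)\big)$. Combine this with (A.4) and $\mu(kn)\le D(kn)+kn$:
$$\sqrt{k/q}\,\big(v(n)-1\big)\le k+3C_0^2\,v(n)+24C_0^2k\,v(N).$$
Choose $k=\lceil36C_0^4q\rceil$, so that $\sqrt{k/q}\ge6C_0^2$. Move the term in $v(n)$ to the left and use $v(N)\ge1$ to obtain
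$$v(n)\le9k\,v(N)\le333\,C_0^4\,q\;v(N).\tag{A.7}$$

**Step 3: combining the scales.** Let $n_i=\lceil1/\beta_i\rceil$, $N_i=\lceil1/\alpha_i\rceil$ and $N_*=\lceil q/\lambda\rceil$. Then
$$1\le n_1\le N_1\le\dots\le n_m\le N_m\le N_*,$$
and $v(N_*)\le2+2\|u\|_p/N_*\le2+2C_0$. Use (A.7) on the $m$ pairs $(n_i,N_i)$ and (A.5) on the other $m+1$ consecutive pairs:
$$v(1)\le(2+2C_0)(333C_0^4q)^m(2q)^{(m+1)/2}\Big(N_*\prod_i\frac{n_i}{N_i}\Big)^{1/2}.$$
The quantity in the last bracket is at most $2^{m+1}q\tau$. The total power of $q$ is $3m/2+1$, as claimed. ∎

## Appendix B. Proofs of the main results in Section 3

### Proof of Theorem 3.3

Let $E=\tilde P-P$. Both kernels are Markov, so
$$Eu(x)=\int_{y\neq x}(r(x,y)-1)\big(u(y)-u(x)\big)P(x,dy).$$
Apply Hölder's inequality in $y$, then (3.1) and Theorem 4.1. If the constant in $S$ is large enough,
$$\|Eu\|_p\le\eta\,\|(I-P)u\|_p,\qquad \eta:=\varepsilon S/100.\tag{B.1}$$
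In particular, $\tilde P$ is bounded on $L^p(\pi)$.

*Uniqueness.* If $\tilde Pu=u$ in $L^p$, then $(I-P)u=Eu$. By (B.1) this forces $(I-P)u=0$, so $u$ is constant.

The positive part of a finite $\tilde P$-invariant signed measure $\zeta$ is invariant, because $\zeta^+\tilde P\ge\zeta^+$ and the two have equal mass. The same holds for the negative part. Two distinct invariant distributions dominated by $\pi$ would therefore yield two whose densities have disjoint supports $U$ and $U'$. By invariance, $\tilde P^k1_U$ equals $1$ a.e. on $U$ and $0$ a.e. on $U'$ for every $k$. A weak cluster point in $L^p$ of the Cesàro averages of these functions is then a nonconstant fixed point of $\tilde P$, which is impossible.

*Existence and the bound.* By (A.3) and (B.1), $\|EZ\|_p\le2\eta\le\frac12$. Define
$$f=\sum_{k\ge0}((EZ)^*)^k1\in L^q(\pi).$$
Then $\|f-1\|_q\le4\eta$, and
$$\langle f,\phi\rangle=\pi(\phi)+\langle f,EZ\phi\rangle\qquad(\phi\in L^p).$$
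Taking $\phi=1$ gives $\pi(f)=1$. Taking $\phi=(I-P)u$ gives $\langle f,(I-\tilde P)u\rangle=0$, so $f\pi$ is invariant. Its positive and negative parts are invariant too, and uniqueness forces $f\ge0$. This proves (a).

*Finite times.* A symmetric Markov semigroup extends to a holomorphic contraction semigroup on $L^p$ in the sector $|\arg z|<\arccos|1-2/p|$ [17]. The sine of this angle is $2\sqrt{q-1}/q\ge q^{-1/2}$. Cauchy's estimate therefore gives $\|\frac{d}{dt}e^{-tA}\|_p\le\sqrt q/t$. Interpolation as in Step 0 gives $\|e^{-tA}-\Pi\|_p\le2e^{-2t\lambda/q}$. For $n\ge1$, it follows that
$$\|(I-P)P^n\|_p\le\|(I-P)e^{-nA/2}\|_p\,\|e^{-nA/2}-\Pi\|_p\le\frac{4\sqrt q}{n}\,e^{-n\lambda/q}.$$
Summing over $n$ and using (B.1),
$$\sum_{n\ge0}\|EP^n\|_p\le\eta\big(2+4\sqrt q\log(2q/\lambda)\big)\le9q^{3/2}\eta\le\tfrac1{10}.$$
Now use the identity $\tilde P^n-P^n=\sum_{k<n}\tilde P^{n-1-k}EP^k$. By induction on $n$,
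$$\|\tilde P^n\|_p\le2,\qquad \|\tilde P^n-P^n\|_p\le18q^{3/2}\eta\le\tfrac15q^{3/2}\varepsilon S.\tag{B.2}$$
The first claim in (b) follows by duality.

For $n_0=\lceil2q/\lambda\rceil\le3q/\lambda$, we get $\|\tilde P^{n_0}-\Pi\|_p\le\frac15+2e^{-4}\le\frac12$. Thus $\tilde P^{n_0}$ at least halves the $q$-norm of any signed measure of total mass zero. Hence
$$\|\nu\tilde P^n-\tilde\pi\|_q\le2\cdot2^{-\lfloor n/n_0\rfloor}\|\nu-\tilde\pi\|_q .$$
Since $\|\nu-\tilde\pi\|_q\le3\|\nu\|_q$, the second claim follows. ∎

### Proof of Theorem 3.1

We first convert a drift error into a relative error.

**Lemma B.1.** *Run the exact diffusion from $x$ for time $h$. Consider a second equation whose drift differs from $b$ by a progressively measurable path functional $e_t$. Suppose that, under the exact law, $\sup_{t\le h}|e_t|\le Y$ and $\mathbb E\exp(4q^2hY^2)\le2$. Then the ratio $r(x,\cdot)$ of the two time-$h$ laws satisfies*
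$$\|r(x,X_h)-1\|_q\le2\sqrt{qh}\,\|Y\|_{2q}.$$

*Proof.* Let $N_t=2^{-1/2}\int_0^te_s\cdot dW_s$, so that $\langle N\rangle_h\le hY^2/2$. Novikov's condition holds, and the likelihood ratio of the paths is $\Lambda_t=\exp(N_t-\langle N\rangle_t/2)$. Apply the Cauchy–Schwarz inequality against the stochastic exponential of $4qN$ to get
$$\mathbb E\Lambda_t^{2q}\le\big(\mathbb Ee^{8q^2\langle N\rangle_t}\big)^{1/2}\le\sqrt2 .$$
A continuous martingale $M$ started at zero satisfies $\|M_h\|_q\le2\sqrt q\,\|\langle M\rangle_h^{1/2}\|_q$ [6]. Apply this to $\Lambda-1=\int\Lambda\,dN$, and then use the Minkowski and Hölder inequalities:
$$\|\Lambda_h-1\|_q\le\sqrt{2qh}\,\|Y\|_{2q}\sup_{t\le h}\|\Lambda_t\|_{2q}\le2\sqrt{qh}\,\|Y\|_{2q}.$$
Finally, $r(x,X_h)=\mathbb E[\Lambda_h\mid X_h]$, and conditional expectation contracts $L^q$. ∎

Take $h=1/\beta_1\le\tau$ and $Y=\varepsilon$. The exponential moment condition follows from $\varepsilon S\le1$. So $P=P_h$ and $\tilde P=\tilde P_h$ satisfy (3.1) with $2\varepsilon\sqrt h$ in place of $\varepsilon$. The operator $A=-hL$ has gap $h\lambda$, holes inside $(0,1]$, and effective relaxation time $\tau/h$. Theorem 3.3 applies, and the factors of $h$ cancel.

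Every $\tilde P_h$-invariant distribution is absolutely continuous, because the transition laws are. Hence there is exactly one, $\tilde\pi$. For each $t$, the law $\tilde\pi\tilde P_t$ is $\tilde P_h$-invariant and so equals $\tilde\pi$. This proves the first bound in (a).

Next let $\phi$ be smooth and bounded with $|\nabla\phi|\le1$. The drift $b+s\nabla\phi$ has invariant density proportional to $e^{s\phi}\pi$. For small $s>0$, the bound just proved gives $\|e^{s\phi}/\pi(e^{s\phi})-1\|_q\le sS$. Dividing by $s$ and letting $s\downarrow0$ yields $\|\phi-\pi(\phi)\|_q\le S$. Therefore
$$|\tilde\pi(\phi)-\pi(\phi)|\le\|\tilde\pi-\pi\|_q\,\|\phi-\pi(\phi)\|_p\le\varepsilon S^2.$$
Such functions $\phi$ determine $d_{\mathcal W}$, so (a) is proved.

For (b), write $t=nh+s$ with $0\le s<h$. Then
$$\tilde P_t-P_t=\tilde P^n(\tilde P_s-P_s)+(\tilde P^n-P^n)P_s .$$
Lemma B.1 and Hölder's inequality give $\|\tilde P_s-P_s\|_p\le2\varepsilon\sqrt{q\tau}$. Now use (B.2) and duality, enlarging $C$ if necessary. ∎

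### Proof of Theorem 3.4

Put $\alpha_0=1$ and $\beta_{m+1}=\lambda$, so that $\tau=\prod_{i=0}^m\alpha_i/\beta_{i+1}$. Define
$$k_i=\max\Big\{1,\Big\lfloor\tfrac12\sqrt{\alpha_i/\beta_{i+1}}\Big\rfloor\Big\},\qquad N_0=1,\qquad N_{i+1}=k_iN_i .$$
Then $N:=N_{m+1}\ge4^{-m-1}\sqrt\tau$. If $N=1$, replace it by $N=2$ and take the symmetric two-state chain with jump probability $\lambda/2$. Its only nonzero eigenvalue is $\lambda$.

Otherwise, work on $\{1,\dots,N\}$. Give the edge $(j,j+1)$ the level $l=\max\{i\le m:N_i\text{ divides }j\}$, and set
$$P(j,j+1)=P(j+1,j)=c_j:=\alpha_lN_l/4 .$$
The sequence $\alpha_lN_l$ is nonincreasing, because $k_l\le\alpha_l/\beta_{l+1}$. Hence $c_j\le1/4$, and we put the remaining mass on the diagonal. The invariant distribution is uniform, and
$$\mathcal E_1(g)=N^{-1}\sum_jc_j(g_{j+1}-g_j)^2 .$$

Split the path into consecutive blocks of length $N_i$. Edges between blocks have $c_j\le\alpha_iN_i/4$. So if $1\le i\le m$ and $g$ is constant on these blocks, then $\mathcal E_1(g)\le\alpha_i\|g\|_2^2$.

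Suppose instead that $g$ has mean zero on every block. A block contains at most $N_i/N_l$ edges of level $l<i$, and none if $k_l=1$. On each block, $\sum g_j^2\le\frac14N_i(\max g-\min g)^2$. Bounding this oscillation by the Cauchy–Schwarz inequality gives
$$\|g\|_2^2\le T_i\,\mathcal E_1(g),\qquad T_i:=\sum_{l<i,\ k_l\ge2}\frac{(N_i/N_l)^2}{\alpha_l}.$$
We have $T_0=0$. If $k_i=1$, then $T_{i+1}=T_i$. Otherwise $T_{i+1}=k_i^2(T_i+1/\alpha_i)$. In both cases $T_i\le1/\alpha_i$ implies $T_{i+1}\le1/\beta_{i+1}$. By induction, $T_i\le1/\beta_i$ for $1\le i\le m+1$.

By the min–max principle, $I-P$ has $N/N_i$ eigenvalues in $[0,\alpha_i]$, and all the others are at least $\beta_i$. The case $i=m+1$ gives the gap $\lambda$. Thus Assumption 2.B holds.

Now multiply every leftward transition probability by $1-\varepsilon$. The new invariant density is $f(j)\propto(1-\varepsilon)^{-j}$. The first and last $\lceil N/4\rceil$ states are at distance at least $N/4$ from each other. So either $f\ge e^{\varepsilon N/8}$ on the last group or $f\le e^{-\varepsilon N/8}$ on the first. In either case,
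$$d_{TV}(\pi,\tilde\pi)\ge\tfrac14\big(1-e^{-\varepsilon N/8}\big)\ge4^{-m-4}\min\{1,\varepsilon\sqrt\tau\}.\qquad∎$$

## Appendix C. Analysis of the trade-offs in Section 5

### Proof of Corollary 5.1

Write $\pi_\sigma=\mathcal N(R\sigma,I)$, $\mathcal E(g)=\pi(|\nabla g|^2)$ and $a=Re^{-R^2/2}\le1$. Let $\varphi_\pm$ and $F_\pm$ be the density and distribution function of $\mathcal N(\pm R,1)$.

*Fast modes.* If $\pi_\sigma(g)=0$ for all $\sigma$, the Gaussian Poincaré inequality gives $\|g\|_2^2\le\mathcal E(g)$. Hence the spectral subspace of $-L$ for $[0,1)$ has dimension at most $2^d$.

*The gap.* We use a mean-difference bound as in [7]. Let
$$J=\int\frac{(F_--F_+)^2}{\varphi_++\varphi_-}\,dy .$$
The integrand is even. It is at most $\sqrt{2\pi}\,e^{(R-y)^2/2}$ on $[0,R]$, and at most $e^{-(y-R)^2/2}$ for $y>R$. Thus $J\le C/a$.

If $\sigma$ and $\sigma'$ differ only in coordinate $i$, integration by parts in $x_i$ and the Cauchy–Schwarz inequality give
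$$\big(\pi_\sigma(g)-\pi_{\sigma'}(g)\big)^2\le J\,(\pi_\sigma+\pi_{\sigma'})\big((\partial_ig)^2\big).$$
Split the variance into its parts within and between components. Assumption 5.A then yields $\operatorname{Var}_\pi(g)\le(1+J/\rho)\,\mathcal E(g)$. So we may take $\lambda=c\rho a$ for a universal $c\in(0,1)$.

*Slow modes.* Put $\alpha=10dBa$, and suppose that $\alpha<1$. Let $\psi(y)=\min\{1,(Ry)^+\}$ and $\chi_\sigma(x)=\prod_i\psi(\sigma_ix_i)$. These $2^d$ functions are supported in different orthants. With $y_i=\sigma_ix_i$, the bound on neighboring weights gives
$$w(\sigma)\prod_i\varphi_+(y_i)\le\pi(x)\le w(\sigma)\prod_i\big(\varphi_++B\varphi_-\big)(y_i).$$
Gaussian density and tail bounds give
$$\int\psi'^2(\varphi_++B\varphi_-)\le3Ba,\qquad\int\psi^2(\varphi_++B\varphi_-)\le1+Ba,\qquad\int\psi^2\varphi_+\ge1-2a .$$
Since $dBa<1/10$, it follows that
$$\frac{\mathcal E(\chi_\sigma)}{\|\chi_\sigma\|_2^2}\le\frac{3dBa\,(1+Ba)^{d-1}}{(1-2a)^d}\le\alpha .$$
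So $-L$ has $2^d$ eigenvalues in $[0,\alpha]$, and $(\alpha,1)$ is a hole.

If $\alpha<1$, use this hole. Otherwise take $m=0$. In both cases $\tau\le\alpha/\lambda\le CdB/\rho$, and $q=C(R^2+\log(1/\rho))$ is admissible. The claim follows from Theorem 3.1. ∎

### Proof of Theorem 5.2

One ULA step from $x$ is the time-$h$ value of a diffusion with constant drift $\tilde b(x)$. Along the exact diffusion from $x$, the two drifts differ by at most
$$Y=\varepsilon+K\big(hG+\sqrt2\,W^*\big),\qquad W^*=\sup_{t\le h}|W_t| .$$
The reflection principle and Jensen's inequality over coordinates give $\mathbb E\exp((W^*)^2/(C'hd))\le2$ for a universal $C'$. Hence, for a universal $C''$,
$$\|Y\|_{2q}\le C''\varepsilon_h,\qquad \mathbb E\exp\big(Y^2/(C''\varepsilon_h)^2\big)\le2 .$$
Since $h\le\tau$, the smallness assumption implies $4q^2h\le(C''\varepsilon_h)^{-2}$. Lemma B.1 now gives (3.1) with $2C''\varepsilon_h\sqrt h$ in place of $\varepsilon$. Apply both parts of Theorem 3.3 with $A=-hL$, and use the triangle inequality. ∎

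## Appendix D. Proof of Theorem 6.1

Here $\|\cdot\|$ is the $L^2(\pi_E)$ norm. Write $\bar g$ for the average of $g$ over $\theta$, and put $g^\perp=g-\bar g$. Let $P$ and $\tilde P$ be the kernels of the two processes at an independent exponential time of rate $\gamma$. Define
$$Ag=-\gamma^{-2}L\bar g+g^\perp .$$
This operator satisfies Assumption 2.B with all endpoints divided by $\gamma^2$, so its effective relaxation time is $\gamma^2\tau\ge1$. We verify Assumption 3.A with $C_0=100$, and then (3.1).

**Two properties of the process.** The generator $\mathcal L$ is the sum of $\gamma\sum_i(R_i-I)$ and the generator with $\gamma=0$. The latter is dissipative because it also preserves $\pi_E$. Hence, on the domain of $\mathcal L$,
$$\mathcal D(g):=-\langle g,\mathcal Lg\rangle\ge2\gamma\|g^\perp\|^2.\tag{D.1}$$

Second, $\mathcal L^*=F\mathcal LF$, where $Fg(x,\theta)=g(x,-\theta)$. To see this, reverse a stationary path on $[0,t]$ and negate its velocities. The rate at each switch is unchanged. Because $\sum_i[\kappa_i(x,\theta)-\kappa_i(x,-\theta)]=\theta\cdot\nabla V$, the survival factor is multiplied by $e^{V(x_t)-V(x_0)}$. This cancels the change in the initial density, so the law of the path is preserved.

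**The bound $\mathcal E_n\le10\mathcal F_n$.** For $\phi\in C_c^\infty(\mathbb R^d)$, let $\psi=\theta\cdot\nabla\phi$. Then $\bar\psi=0$ and $\|\psi\|=\|\nabla\phi\|$. Fix $t>0$ and solve $g/t-\mathcal Lg=\psi$. By (D.1),
$$\|g\|^2/t+\mathcal D(g)=\langle\psi,g^\perp\rangle\le\|\psi\|\sqrt{\mathcal D(g)/(2\gamma)} .$$
So both terms on the left are at most $\|\psi\|^2/(2\gamma)$.

Let $Z_s=(X_s,\Theta_s)$ be the stationary process. Then
$$\phi(X_t)-\phi(X_0)=\int_0^t\psi(Z_s)\,ds=\frac1t\int_0^tg(Z_s)\,ds+g(Z_0)-g(Z_t)+N_t,$$
where $N$ is the Dynkin martingale of $g$ and $\mathbb EN_t^2=2t\mathcal D(g)$. It follows that
$$\mathbb E\big(\phi(X_t)-\phi(X_0)\big)^2\le10\,t\,\|\nabla\phi\|^2/\gamma .$$
By density this holds for all $\phi$ in the domain of $L$.

Given $u\in L^2(\pi_E)$, let $\phi$ be the projection of $\bar u$ on the spectral subspace of $-L$ for $[0,\gamma^2/n]$. Then $\mathcal F_n(u)=n\gamma^{-2}\|\nabla\phi\|^2+\|u-\phi\|^2$. Since $n$ steps of $P$ take mean time $n/\gamma$,
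$$\mathcal E_n(u)\le2\mathcal E_n(\phi)+4\|u-\phi\|^2\le10\,\mathcal F_n(u).$$

**The bound $\mathcal F_n\le100\bar{\mathcal E}_n$.** The duration of $G_n$ steps is exponential with rate $\omega=\gamma/n$. Put $g=\omega(\omega-\mathcal L)^{-1}u$, so that $u-g=-\mathcal Lg/\omega$. Then
$$\vartheta:=\bar{\mathcal E}_n(u)=\langle u,u-g\rangle=\mathcal D(g)/\omega+\|\mathcal Lg\|^2/\omega^2 .$$
Together with (D.1), this gives
$$\|u-g\|^2\le\vartheta,\qquad\|\mathcal Lg\|^2\le\gamma^2\vartheta/n^2,\qquad\|g^\perp\|^2\le\vartheta/(2n).\tag{D.2}$$

For $\phi\in C_c^\infty$ and $\psi=\theta\cdot\nabla\phi$, the formula for the adjoint gives $\mathcal L^*\psi=-L\phi-H$, where
$$H=\sum_{i\ne j}\theta_i\theta_j\partial_{ij}\phi+\sum_i\big(|\partial_iV|+2\gamma\big)\theta_i\partial_i\phi,\qquad\bar H=0 .$$
Bochner's identity and integration by parts in $x_i$, with the Hessian bound, give respectively
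$$\sum_{i,j}\|\partial_{ij}\phi\|^2\le\|L\phi\|^2+\gamma^2\|\nabla\phi\|^2,\qquad \|\partial_iV\,\partial_i\phi\|^2\le4\|\partial_{ii}\phi\|^2+2\gamma^2\|\partial_i\phi\|^2 .$$
Distinct monomials in $\theta$ are orthogonal, so $\|H\|^2\le10\|L\phi\|^2+22\gamma^2\|\nabla\phi\|^2$. Hence
$$\langle\bar g,-L\phi\rangle=\langle\mathcal Lg,\psi\rangle+\langle g^\perp,H\rangle\le\|\mathcal Lg\|\,\|\nabla\phi\|+5\|g^\perp\|\big(\|L\phi\|^2+\gamma^2\|\nabla\phi\|^2\big)^{1/2}.$$
The inequality between the outer terms extends to all $\phi$ in the domain of $L$.

Take $s=\gamma^2/n$ and $\phi=(s-L)^{-1}\bar g$. The left side is then $Q:=\|L\phi\|^2+s\|\nabla\phi\|^2$. Since $s\le\gamma^2$, (D.2) gives
$$\sqrt Q\le s^{-1/2}\big(\|\mathcal Lg\|+5\gamma\|g^\perp\|\big)\le5\sqrt\vartheta .$$
Because $\min(1,y/s)\le2y/(s+y)$, we have $\mathcal F_n(\bar g)\le2Q$. Therefore
$$\mathcal F_n(u)^{1/2}\le\|u-\bar g\|+\sqrt{2Q}\le10\sqrt\vartheta .$$

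**The relative error.** Let $\sigma=4\varepsilon/\gamma$, which we may assume positive. Since $\gamma^2\tau\ge1$, the smallness assumption gives $2q\sigma\le1$. Write $\tilde\kappa_i=(1+a_i)\kappa_i$. Then $|a_i|\le\varepsilon/\gamma$ and $\sum_i\kappa_ia_i^2\le\varepsilon^2/\gamma$.

Fix a starting point, and let $\Lambda_t$ be the likelihood ratio of the two path laws up to time $t$. For $s=\pm1/\sigma$, the power $\Lambda_t^s$ equals the likelihood ratio for the rates $(1+a_i)^s\kappa_i$, multiplied by
$$\exp\int_0^t\sum_i\kappa_i\big[(1+a_i)^s-1-sa_i\big]\,dt'.$$
Here $|s|\ge1$ and $|sa_i|\le1/4$, so Taylor's theorem bounds the bracket by $3s^2a_i^2$. Thus $\mathbb E\Lambda_t^s\le e^{3\gamma t/16}$. At an exponential time $T$ of rate $\gamma$, the variable $\ell=\log\Lambda_T$ therefore satisfies $\mathbb Ee^{|\ell|/\sigma}\le4$. Since
$$|\Lambda_T-1|^q\le|\ell|^qe^{q|\ell|}\le(2q\sigma/e)^q\,e^{|\ell|/\sigma},$$
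we obtain $\|\Lambda_T-1\|_q\le2q\sigma$. Conditioning on the endpoint gives (3.1) with $8\sqrt q\,\varepsilon/\gamma$ in place of $\varepsilon$.

Theorem 3.3(a) now yields a unique $\tilde P$-invariant distribution $\tilde\pi_E\ll\pi_E$. It satisfies the stated bound, because the factors of $\gamma$ cancel. If the approximate process starts from $\tilde\pi_E$, its law at any time is absolutely continuous and $\tilde P$-invariant, and so equals $\tilde\pi_E$. Conversely, every invariant distribution of the process is $\tilde P$-invariant. ∎
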